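# An Implementation of the Affine Scaling Method for Convex Quadratic Programming with a Global log log(1/ε) Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsuchiya and Monteiro, and then Saigal, showed that the choice of step sizes can make the primal affine scaling method converge superlinearly on linear programs. Their results are asymptotic. We give a step size rule for convex quadratic programs whose acceleration holds globally. On any solvable problem with $n$ variables, started at an interior point $x^0$, it reduces the objective gap by the factor $\epsilon$ after solving

$$\tilde O\big(n^7+n^5\log^2\kappa+D^2/n\big)+O\big(n^2\log\log(1/\epsilon)\big)$$

affine scaling subproblems in exact arithmetic. Here $\kappa$ depends only on the constraint matrix and the Hessian, and $D=\sum_j x_j^*/x_j^0$ for an optimal solution $x^*$. A start on the central path has $D\le n$. We do not assume nondegeneracy, strict complementarity or a bounded optimal set.

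**Key words:** Convex quadratic programming, affine scaling methods, iteration complexity, superlinear convergence, circuit imbalance.

**Abbreviated title:** Globally accelerated affine scaling method

## 1 Introduction

We study the primal affine scaling method of Dikin [3] for the problem

$$\begin{array}{rl}\text{minimize} & f(x)=\tfrac12x^TQx+c^Tx\\ & Ax=b\\ & x\ge 0\end{array}$$

in $n$ variables, under the following hypotheses.

**Assumption 1** *$Q$ is symmetric and positive semidefinite.*

**Assumption 2** *A feasible point $x^0>0$ is given.*

**Assumption 3** *There is an optimal solution $x^*$.*

Each step of the method minimizes $f$ over an ellipsoid of prescribed shape around the current point. Only the size of the ellipsoid is free. Monteiro and Tsuchiya [9] proved convergence without nondegeneracy for any fixed radius below one.

For $Q=0$, Tsuchiya and Monteiro [15] discovered that a step halfway to the boundary acts as a Newton corrector, and obtained two step convergence of order 1.3. Saigal [13] obtained three step quadratic convergence with one predictor and two correctors. Both analyses begin after an unspecified number of iterations, so they do not bound the work needed to reach a given accuracy.

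Such a bound is known for a primal-dual method on linear programs. Building on Vavasis and Ye [16], Monteiro and Tsuchiya [10] showed that the Mizuno–Todd–Ye method needs $O(n^2\log\log(1/\epsilon))$ iterations, plus a number depending only on $n$ and $A$.

Quadratic programs present a further obstacle, since they need not have a strictly complementary solution. The usual primal-dual Newton methods are then not superlinear even asymptotically (Monteiro and Wright [11]). Mizuno [7] and Sturm [14] recover asymptotic superlinear convergence by modifying the steps. By other techniques, Granot and Skorin-Kapov [6] obtain bounds independent of $b$ and $c$ for strictly convex problems, and Cui, Li and Miao [1] do so for separable ones.

We prove a bound of the type in [10] for Dikin's own steps, on every problem satisfying Assumptions 1–3. Put

$$\gamma(x)=f(x)-f(x^*),\qquad D=\sum_j x_j^*/x_j^0 ,$$

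and let $\kappa$ be the condition number of $(A,Q)$ defined in Section 2. For integer matrices, $\log\kappa$ is polynomial in their encoding length. Our rule uses none of $D$, $\kappa$, $\epsilon$ and $f(x^*)$. For $0<\epsilon\le1/16$, Theorem 16 shows that the number of subproblems it solves to reach $\gamma(x)\le\epsilon\gamma(x^0)$ is bounded by each of

$$\tilde O\big(n^7+n^5\log^2\kappa+D^2/n\big)+O\big(n^2\log\log(1/\epsilon)\big)\quad\text{and}\quad\tilde O\big(n\log^2(1/\epsilon)+D^2/n\big).$$

The vectors $b$ and $c$ enter only through $D$. We have $D\le n$ if $x^0$ lies on the central path, or if $x^0\ge x^*$. From such a start the iteration count is polynomial, and the first bound depends only logarithmically on the number of correct digits. We know of no published bound of either form for the primal method on convex quadratic programs. A bound like the second is known for primal-dual affine scaling (Monteiro, Adler and Resende [8]).

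Several ideas in the proof have earlier sources. The half step corrector comes from [15] and [13]. Dividing a path into $O(n^2)$ simple pieces is the strategy of [16] and [10]. The potential in Section 8 is a weighted form of the local Karmarkar potential used in [9]. Proposition 7 is a telescoping estimate of the kind used for mirror descent; see [2] for logarithmic barriers. Classifying variables by ratios of iterates goes back to the Tapia indicators [5].

Sections 2 and 3 describe the method and its step. Section 4 analyzes a reference path. The accelerated method is stated in Section 5, and Section 6 shows that it follows this path. Sections 7 and 8 count its two kinds of iterations. Section 9 proves the iteration bound, Section 10 derives the limiting behavior, and Section 11 compares efficiencies.

## 2 The Affine Scaling Method

We write $X=\mathrm{diag}(x)$ and $e$ for the vector of ones. Quotients of vectors are taken componentwise. The vector $x_B$ is $x$ with its components outside $B$ replaced by zero. Logarithms are natural. All constants in $O(\cdot)$ are absolute, and $\tilde O(Z)$ means $O(Z\log^7(Z+2))$.

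Define an affine space and its $n$-dimensional direction space:

$$\mathcal L=\{(x,s):Ax=b,\ s=Qx+c-A^Ty\text{ for some }y\},$$
$$L=\{(d,r):Ad=0,\ r=Qd-A^Ty\text{ for some }y\}.$$

For $(d,r),(d',r')\in L$, $(x,s)\in\mathcal L$ and $A\bar x=b$,

$$d^Tr'=d'^Tr=d^TQd',\tag{1}$$
$$f(\bar x)=f(x)+s^T(\bar x-x)+\tfrac12(\bar x-x)^TQ(\bar x-x).\tag{2}$$

Fix $s^*\ge0$ with $(x^*,s^*)\in\mathcal L$ and $x^{*T}s^*=0$, and put $U=n+D$. If $(x^0,s^0)\in\mathcal L$ and $s^0>0$, then (2) gives $x^{*T}s^0\le x^{0T}s^0$. Hence $D\le x^{0T}s^0/\min_jx_j^0s_j^0$, and this ratio equals $n$ on the central path.

The *step with multiplier* $\lambda>0$ from a feasible $x>0$ leads to the minimizer $x^+$ of

$$f(x')+\tfrac\lambda2\|X^{-1}(x'-x)\|^2\quad\text{subject to }Ax'=b.$$

With $u=X^{-1}(x-x^+)$ and $s^+=\lambda X^{-1}u$, the optimality conditions and (2) give

$$(x^+,s^+)\in\mathcal L,\qquad x_j^+s_j^+=\lambda u_j(1-u_j),\qquad f(x)-f(x^+)\ge\lambda\|u\|^2.\tag{3}$$

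The point $x^+$ minimizes $f$ on the ellipsoid $\{x':Ax'=b,\ \|X^{-1}(x'-x)\|\le\rho\}$ of radius $\rho=\|u\|$. Conversely, for given $\rho<1$, a minimizer on this ellipsoid is of one of two kinds. Either it minimizes $f$ on $\{Ax'=b\}$ and is optimal, or it is a step with some $\lambda>0$ and $\|u\|=\rho$. For $Q=0$ these are the steps of [13], with step size $\max_ju_j$.

A nonzero vector of $L$ with minimal support is called *elementary*. The *circuit imbalance* $\kappa\ge1$ is the largest ratio $|g_i/g_l|$ of two nonzero entries of an elementary vector $g$. The space $L$ is a coordinate projection of the kernel of

$$\begin{pmatrix}Q&-I&-A^T\\A&0&0\end{pmatrix}.$$

So, for integer data, $\kappa$ is at most the largest absolute value of a subdeterminant of this matrix [4, Proposition 3.2 and Lemma 3.16]. We use one classical result.

**Theorem 1** *Every $v\in L$ is a sum of at most $2n$ elementary vectors $g$ such that $g_i\ne0$ implies $g_iv_i>0$. In particular, $|g_i|\le|v_i|$.*

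**Proof:** See Rockafellar [12] or [4, Lemma 2.1]. ∎

## 3 The Affine Scaling Step

To *scale at* $(x,\lambda)$ is to replace each pair $(d,r)$ by $(X^{-1}d,Xr/\lambda)$. This gives a problem of the same form, in which $x$ becomes $e$ and $\lambda$ becomes 1. The *norm at* $(x,\lambda)$ is the Euclidean norm after scaling.

**Lemma 2** *In any such scaling, $L=\{(Pw,(I-P)w):w\in\mathbb R^n\}$ for a symmetric matrix $P$ with eigenvalues in $[0,1]$. Moreover:*

1. *If $(d,r)$ is within distance $\sigma$ of $L$, then $\|P(d+r)-d\|\le\sigma$.*
2. *If $(d,r)\in L$, then $(d,0)$ and $(0,r)$ are within $\sqrt{d^Tr}$ of $L$.*

**Proof:** Since $d^Tr\ge0$ on $L$, the map $(d,r)\mapsto d+r$ from $L$ to $\mathbb R^n$ is injective, and hence bijective. This defines $P$. By (1), $P$ is symmetric and $P(I-P)$ is positive semidefinite.

The map $(d,r)\mapsto Pr-(I-P)d$ vanishes on $L$ and has norm at most 1. This gives Part 1.

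For Part 2, let $w=d+r$. The squared distance from $(d,0)$ to $(Pd,(I-P)d)$ is
$$2\|P(I-P)w\|^2\le\tfrac12w^TP(I-P)w=\tfrac12d^Tr.$$
Finally, $(0,r)=(d,r)-(d,0)$. ∎

**Lemma 3** *Consider the step from $x$ with multiplier $\lambda$, using the norm and the matrix $P$ at $(x,\lambda)$.*

1. *If $((x-x^+)_B,0)$ and $(0,s_B^+)$ are within $\sigma$ of $L$, then $\|u_B\|\le2\sigma$.*
2. *$du/d\log\lambda=-Pu$. In particular, $\|u\|$ is nonincreasing in $\lambda$.*

**Proof:** The two vectors in Part 1 scale to $(u_B,0)$ and $(0,u_B)$. By Lemma 2, both $\|Pu_B-u_B\|$ and $\|Pu_B\|$ are at most $\sigma$.

For Part 2, the derivative of $(x^+,s^+)$ with respect to $\log\lambda$ lies in $L$ and scales to $(-\dot u,u+\dot u)$. ∎

A *pattern* is a vector $\omega\in\{0,\frac12,1\}^n$. We write $B$, $J$, $N$ for the index sets on which it equals $0$, $\frac12$, $1$. We call $\omega$ a *$\delta$-splitting at* $(x,\lambda)$ if the following hold, in the norm at $(x,\lambda)$, for all $v=(d,r)\in L$ and $z'=(x',s')\in\mathcal L$.

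- **(S1)** $(d_B,0)$ is within $\delta\|v\|$ of $L$.
- **(S2)** $(0,s'_B)$, $(x'_J,s'_J)$ and $(x'_N,0)$ are within $\delta(1+\|z'\|)$ of $L$.
- **(S3)** $|\gamma(x')-\sum_j\omega_jx_j's_j'|\le\lambda\delta(1+\|z'\|)^2$.

If $\lambda$ and each $x_j$ change by a factor of at most $F$, the norm changes by a factor of at most $F^2$. A $\delta$-splitting then remains an $F^5\delta$-splitting. We use this without further comment.

## 4 A Reference Path and Its Critical Values

For $\mu>0$, let $x(\mu)$ minimize
$$f(x)+\mu\sum_j\big(x_j/x_j^0-\log x_j\big)$$
over the positive feasible points. The minimizer exists because $f$ is bounded below there. It is unique and smooth in $\mu$. With $s(\mu)=\mu(e/x(\mu)-e/x^0)$ we have $(x(\mu),s(\mu))\in\mathcal L$. This path is used only in the analysis.

Writing $x=x(\mu)$, define two vectors in $\mathbb R^{2n}$:

$$z=(x,\ \mu e/x),\qquad w=(x^*,\ s^*+\mu e/x^0).$$

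Then $z-w\in L$, and the norm of $v$ at $(x,\mu)$ is $\|v/z\|$. Each index $i$ has a partner $i'=i\pm n$, with $z_iz_{i'}=\mu$.

**Lemma 4** *$\sum_iw_i/z_i\le U$ and $\gamma(x(\mu))\le U\mu$. In particular, $\sum_jx_j(\mu)/x_j^0\le U$.*

**Proof:** Expanding $(x-x^*)^T(s(\mu)-s^*)\ge0$ gives the first inequality. By (2), $\gamma(x)\le s(\mu)^T(x-x^*)\le U\mu$. ∎

Let $\mathcal V$ be the set of positive numbers among the $x_j^0$, $x_j^*$ and $s_j^*$. It has at most $2n$ elements. We define *levels* of three types:

- type $0$: the elements of $\mathcal V$;
- type $\frac12$: the number $\sqrt\mu$;
- type $1$: the numbers $\mu/a$ with $a\in\mathcal V$.

Put $R=100n^3\kappa U$.

**Theorem 5** *For every $\mu>0$, every $z_i$ is within a factor $R$ of a level.*

**Proof:** Suppose $z_i$ is not. Every positive $w_l$ lies in $[a,2a]$ for some level $a$. If $w_i>0$, its level is at most $Uz_i$, hence below $z_i/R$. So $w_i\le z_i/2$.

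Theorem 1, applied to $z-w$, now gives an elementary $g$ with $g_i\ge z_i/(4n)$ and $g\le z$. Its nonzero entries satisfy $z_i/(4n\kappa)\le|g_l|\le\kappa z_i$.

If $g_l<0$, then $w_l\ge|g_l|$. The level of $w_l$ is then at least $z_i/(8n\kappa)$, so it exceeds $Rz_i$. Therefore $z_l\ge w_l/U\ge Rz_i/U$. We have shown that

$$g_i/z_i\ge1/(4n),\qquad-\kappa U/R\le g_l/z_l\le1\ \text{ for all }l.$$

The set of levels is invariant under $a\mapsto\mu/a$, so $z_{i'}$ is also far from every level. The same construction gives a vector $g'$ for $i'$. Exchanging $i$ and $i'$ if necessary, we may assume $z_i<\sqrt\mu/R$.

By (1), the form $\langle v,v'\rangle=\sum_lv_lv'_{l'}/\mu$ is positive semidefinite on $L$. Our estimates give

$$\langle g,g'\rangle\ge\frac1{16n^2}-\frac{2n\kappa U}R,\qquad\langle g,g\rangle\le\frac{2n\kappa^2}{R^2},\qquad\langle g',g'\rangle\le2n.$$

The Cauchy–Schwarz inequality yields $R\le64n^3\kappa U$, a contradiction. ∎

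Levels of different types coincide only at the *critical values* $\mu=aa'$, where $a,a'\in\mathcal V$. There are $O(n^2)$ of these. Let

$$\Delta(\mu)=\min_{a,a'\in\mathcal V}\big|\log\big(\mu/(aa')\big)\big|,\qquad\delta(\mu)=\Theta e^{-\Delta(\mu)/2},$$

where $\Theta\ge R^4$ is a sufficiently large absolute power of $R$. A *stretch* is a maximal interval on which $\delta(\mu)\le1$. There are $O(n^2)$ stretches, and $\int\delta(\mu)\,d\log\mu\le4$ on each.

**Theorem 6** *Each stretch has a pattern $\omega$ such that, for all $\mu,\mu'$ in the stretch:*

1. *$\omega$ is a $\delta(\mu)$-splitting at $(x(\mu),\mu)$.*
2. *$|\log(x_j(\mu)/x_j(\mu'))-\omega_j\log(\mu/\mu')|\le4$ for all $j$.*

**Proof:** Levels of different types differ by a factor of at least $e^{\Delta/2}$. Put $\Gamma=e^{\Delta/2}/R^2$, so that $\Gamma>U$. By Theorem 5, each $z_i$ inherits a unique type, which is constant on the stretch by continuity. It differs by a factor of at least $\Gamma$ from every level and every coordinate of another type. Let $\omega_j$ be the type of $x_j(\mu)$. Its partner has type $1-\omega_j$.

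We use the norm at $(x(\mu),\mu)$. The sign $\approx$ denotes an error of at most $R^{O(1)}/\Gamma$, multiplied by the norm factor in whichever of (S1)–(S3) is being proved. The choice of $\Theta$ makes $R^{O(1)}/\Gamma\le\delta(\mu)$.

We first show that, for $v=(d,r)\in L$, each of

$$(d_B,0),\quad(0,r_B),\quad(d_J,r_J),\quad(d_N,0),\quad(0,r_N)\tag{4}$$

is within $R^{O(1)}\|v\|/\Gamma$ of $L$. By Theorem 1 we may take $v$ elementary. Let $i$ minimize $z_i$ on its support. All unscaled entries of $v$ are at most $\kappa z_i\|v\|$ in absolute value. Hence the entries whose type differs from that of $i$ have scaled size at most $\kappa\|v\|/\Gamma$. This settles the case where $i$ has type $\frac12$.

Let $i$ have type 0 or 1. If $d^Tr\ne0$, the support contains two partners. Then $z_i\le\sqrt\mu$, and so $z_i\le\sqrt\mu/\Gamma$. In either case $d^Tr/\mu\le n\kappa^2\|v\|^2/\Gamma^2$. By Lemma 2, $(d,0)$ and $(0,r)$ are as close to $L$ as required. Each vector in (4) is approximately $(d,0)$, $(0,r)$ or $0$. This proves the claim, and with it (S1).

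Let $z^*=(x^*,s^*)$. By Lemma 4, $\|z^*\|\le U$. Also $z_i^*\in\mathcal V\cup\{0\}$, so $z_i^*\le z_i/\Gamma$ unless $i$ has type 0. Applying (4) to $(d,r)=z'-z^*$ gives (S2).

For (S3) we work in scaled coordinates. By (2),
$$\gamma(x')/\mu=s^{*T}x'+\tfrac12d^Tr.$$
By (4) and the symmetry in (1), $d_B^Tr_B\approx0$ and $d_N^Tr_N\approx0$. Further, $d_J^Tr_J\approx x_J'^Ts_J'$ and
$$s^{*T}x'\approx s_N^{*T}x'_N\approx s_N'^Tx_N'-r_N^Td_N\approx s_N'^Tx_N'.$$
This proves (S3).

For Part 2, the point $(x(\mu),s(\mu))$ scales to $(e,s)$, where $s=e-x(\mu)/x^0$. Its norm is $R^{O(1)}$. For $j\notin B$, the bound $x_j(\mu)\le Ux_j^0$ forces $x_j(\mu)\le x_j^0/\Gamma$. So $s_J\approx e_J$ and $s_N\approx e_N$. By (S2) and Lemma 2,
$$Ps_B\approx0,\qquad P(e_J+s_J)\approx e_J,\qquad Pe_N\approx e_N.$$
Hence $Ps\approx\omega$.

Differentiate the definition of $s(\mu)$ with respect to $\log\mu$. The scaled derivatives satisfy $\dot x+\dot s=s$, so $d\log x/d\log\mu=Ps$. Integration completes the proof. ∎

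## 5 Accelerated Affine Scaling Method

The method uses a small absolute constant $\eta\in(0,1)$, fixed in Theorem 9, and the sequences

$$\rho_k=\frac1{4\sqrt k\log(k+2)},\qquad\zeta_m=\frac1{100m^2},\qquad\tau_i=2^{-5-5(6/5)^i},$$

where $k,m\ge1$ and $i\ge0$. They satisfy $\rho_k<\frac14$, $\sum\rho_k^2<0.17$, $\sum\zeta_m<0.017$, $\tau_0=2^{-10}$ and $\tau_{i+1}=2\tau_i^{6/5}$.

Given $\beta\in\{\frac12,1\}$ and $\tau\le\tau_0$, put $p=\beta/(1+\beta(1-\tau))^2$, which lies in $[\frac29,0.251]$. Let $\theta\in[\tau,3\tau]$ solve

$$2\theta\big(\tau+p(1-\theta)\big)^2=p\tau.\tag{5}$$

A root exists because the left side is smaller than the right at $\theta=\tau$ and larger at $\theta=3\tau$. A *cycle* with parameters $(\mu,\beta,\tau)$ consists of three successive steps, with multipliers

$$\lambda_1=\frac\mu{1-\tau},\qquad\lambda_2=\frac{\tau\mu}{1-\theta},\qquad\lambda_3=2\theta\tau\mu.$$

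We put $\mu^+=\lambda_3/4$, so that $\frac12\tau^2\mu\le\mu^+\le\frac32\tau^2\mu$.

**Step 0** Set $x=x^0$, $t=0$, $k=0$ and $m=1$.

**Step 1** Normal Step: Increase $k$ by one, and minimize $f$ on the ellipsoid of radius $\rho_k$. If the result minimizes $f$ on $\{Ax=b\}$, STOP with this optimal solution. Otherwise let $\lambda$ be the multiplier, replace $(x,s)$ by $(x^+,s^+)$, and add $1/\lambda$ to $t$. Record $x^k=x$ and $t_k=t$.

**Step 2** Tentative Pattern: Find the largest $l$ with $1\le l<k$ and $\log(t_k/t_l)\ge\log^2(k+2)$. Let $\hat\omega_j$ be an element of $\{0,\frac12,1\}$ nearest to
$$\frac{\log(x_j^l/x_j^k)}{\log(t_k/t_l)}.$$
If there is no such $l$, or if $\hat\omega=0$, go to Step 1.

**Step 3** Centrality Test: Set $\mu=\lambda\rho_k/\|\hat\omega\|$. If $\|Xs/\mu-\hat\omega\|>\eta\tau_0^5$, go to Step 1. Otherwise set $M=\{j:\hat\omega_j>0\}$, $\beta=\frac12$ and $i=0$.

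**Step 4** Trial Cycle: Compute the cycle from $x$ with parameters $(\mu,\beta,\tau_i)$, ending at $(x',s')$. Reject it as soon as one of its steps violates
$$\tfrac14\le u_j<1\ \ (j\in M),\qquad|u_j|\le\zeta_m\ \ (j\notin M).\tag{6}$$
Also reject it if $\|X's'/\mu^+-e_M\|>\eta\tau_{i+1}^5$. Otherwise accept it.

**Step 5** Update: After an acceptance, set $(x,s)=(x',s')$, $\mu=\mu^+$, $t=t_k+1/\mu$ and $\beta=1$, and increase $i$ and $m$ by one. After a rejection, only decrease $i$ by one. Go to Step 4 if $i\ge0$, and to Step 1 otherwise.

The accepted steps form an ordinary affine scaling sequence of positive points with decreasing objective values. The set $M$ enters only the tests and never a subproblem.

The first two steps of a cycle are predictors. The first shrinks the variables in $N$, and the second shrinks those in both $N$ and $J$. Equation (5) arranges that the third step halves both groups at once. By (3), a half step squares the error in the products $x_js_j$, so one corrector serves both groups.

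An *iteration* is a normal step or a trial cycle, whether accepted or not. It solves at most three subproblems. A *run* is the sequence of trials between two normal steps. A *state* is the pair $(x,s)$, with its *clock* $t$, after a normal step or an accepted cycle. The clock increases from state to state.

## 6 Preliminary Results

Fix a state, reached after $k$ normal steps. Divide its history into *moves*. A move is a normal step, or a run containing at least one accepted cycle; the last run may be unfinished. Let $h_l$ be the increase of the clock during move $l$, and $\gamma_l$ the gap after it. Put $H_k=\rho_1+\dots+\rho_k$.

**Proposition 7** *Let $\bar x$ be feasible and $S(x)=\sum_j\bar x_j/x_j$. Then*

$$S(x)+\sum_lh_l\gamma_l\le2S(x^0)+2\sqrt nH_k+4\sum|M|+n+4t\gamma(\bar x),$$

*where $\sum|M|$ is taken over the moves that are runs.*

**Proof:** In a normal step from $x$ to $x^+$, with $h=1/\lambda$,

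$$1/x_j^+=1/x_j+hs_j^++u_j^2/x_j^+.\tag{7}$$

By (2), $\bar x^Ts^+\le x^{+T}s^++\gamma(\bar x)-\gamma(x^+)$. By (3), $hx^{+T}s^+\le\sqrt n\rho$, where $\rho$ is the radius. Hence

$$(1-\rho^2)S(x^+)\le S(x)+\sqrt n\rho+h\big(\gamma(\bar x)-\gamma(x^+)\big).$$

Next consider a run from $x$ to $(x',s')$, whose last accepted cycle has number $m$. Here $h=1/\mu$ for the final $\mu$. Let $\pi\ge\frac12$ be the product of the factors $(1-\zeta)^3$ over its accepted cycles. By (3) and the tests,

$$\tfrac12\le hx_j's_j'\le1,\quad x_j'\le x_j\qquad(j\in M),$$
$$|hx_j's_j'|\le5\zeta_m,\quad\pi\le x_j'/x_j\le1/\pi\qquad(j\notin M).\tag{8}$$

So $\pi(1-10\zeta_m)/x_j'\le1/x_j+2\pi hs_j'$ for all $j$. It follows that

$$\pi(1-10\zeta_m)S(x')\le S(x)+2|M|+10n\zeta_m+2\pi h\big(\gamma(\bar x)-\gamma(x')\big).$$

The product of the factors on the left, over all moves, is at least $1-\sum\rho_k^2-13\sum\zeta_m>\frac12$. Multiply the inequality for each move by the product of the earlier factors, and add. ∎

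Put $W_k=U+k+2$. We write $a\sim a'$ when $a/a'$ and $a'/a$ are at most $W_k^{O(1)}$, componentwise for vectors.

**Proposition 8** *At every state:*

1. *$t\gamma(x)\le W_k^{O(1)}$.*
2. *$x\sim x(1/t)$.*
3. *$1\le\lambda t\le W_k^{O(1)}$ after a normal step, and $\mu\sim1/t$ throughout a run. In both cases $t|x_js_j|\le W_k^{O(1)}$.*

**Proof:** Take $\bar x=x^*$ in Proposition 7. This bounds $\sum_jx_j^*/x_j$ and $\sum h_l\gamma_l$ by $W_k^{O(1)}$. Since the gaps decrease, Part 1 follows. Taking $\bar x=x(1/t)$ and using Lemma 4 bounds $\sum_jx_j(1/t)/x_j$.

For the reverse bound, define $S$ with $\bar x$ equal to the current point $x$. For a normal step from $x'$ to $(x'',s'')$ in its history, (7) gives $S(x'')\ge S(x')+hx^Ts''$. By (1),

$$hx^Ts''=\sum_jx_j^*u_j/x_j'+hx^Ts^*+h(x-x^*)^TQ(x''-x^*).$$

The first term is at least $-W_k^{O(1)}$, and the second is nonnegative. By (2) and Cauchy–Schwarz, the third is at least $-2h\gamma(x'')\ge-W_k^{O(1)}$.

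So $S$ falls by at most $W_k^{O(1)}$ in a normal step. By (8), it falls by at most the factor $\pi$ in a run. Since $S(x)=n$, we obtain $\sum_jx_j/x_j^0=S(x^0)\le W_k^{O(1)}$. Now (2), applied at $x(1/t)$, gives

$$\sum_jx_j/x_j(1/t)\le t\gamma(x)+n+\sum_jx_j/x_j^0,$$

which completes Part 2.

For a normal step that starts at $x'$ with clock $t'$, (3) gives $\lambda t=1+\lambda t'\le1+t'\gamma(x')/\rho_k^2$. At the start of a run, $\mu\sim\lambda$ and $\mu\le\lambda$. Later in the run, $\mu t=1+\mu t_k\le1+\lambda t_k$. The bound on $x_js_j$ follows from (3) and (8). ∎

## 7 On Predictor and Corrector Steps

**Theorem 9** *There are absolute constants $\eta\in(0,1)$ and $C_0\ge3$ with the following property. Consider a trial from $(x,s)$ with $\tau=\tau_i$, and put $\delta=\eta\zeta_m\tau^5/(C_0\sqrt n)$. Suppose that $\omega$ is a pattern such that*

1. *$M=J\cup N$ and $\|Xs/\mu-\beta e_J-e_N\|\le\eta\tau^5$;*
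2. *$\omega$ is a $\delta$-splitting at $(x,\mu)$ and a $\tau\delta$-splitting at $(x_B+\tau x_J+\tau^2x_N,\ \tau^2\mu)$.*

*Then the trial is accepted. If $\beta=1$, then also $x_j'/x_j=(1+O(\tau^3))(\mu^+/\mu)^{\omega_j}$.*

**Proof:** Scale at $(x,\mu)$ and put $\bar\eta=\eta\tau^5$. The constants in $O(\cdot)$ below do not depend on $\eta$ or $C_0$.

*An ideal cycle.* Let $a_0=g_0=1$, and for $l=1,2,3$ let

$$a_l=\frac{a_{l-1}\lambda_l}{\lambda_l+\beta a_{l-1}^2},\qquad g_l=g_{l-1}\Big(1-\frac{g_{l-1}}{\lambda_l}\Big).$$

Substitution and (5) give

$$\beta a_1^2=p,\quad g_1=\tau,\qquad\beta a_2^2=2g_2=\lambda_3,\qquad a_3=a_2/2,\quad g_3=g_2/2.$$

In particular $\frac12\le a_1\le0.67$, and both $a_2/a_1$ and $g_2/g_1$ lie in $[\tau,5\tau]$. Put

$$\hat x^{(l)}=e_B+a_le_J+g_le_N,\qquad\hat s^{(l)}=\beta a_le_J+e_N.$$

The recurrences say that

$$\hat x_j^{(l)}/\hat x_j^{(l-1)}+\hat x_j^{(l-1)}\hat s_j^{(l)}/\lambda_l=1\quad\text{for all }j.\tag{9}$$

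We have $\|(x,s)\|\le2\sqrt n$. By (S2), the point $(x,s)-(1-a_l)(x_J,s_J)-(1-g_l)(x_N,0)$ is within $2\bar\eta$ of $\mathcal L$. Hence $(\hat x^{(l)},\hat s^{(l)})$ is within $3\bar\eta$ of $\mathcal L$.

*The actual cycle.* Denote its quantities by $x^{(l)},s^{(l)},u^{(l)}$, and let $E_l=\|x^{(l)}/\hat x^{(l)}-e\|$. Then $E_0=0$. Assume $E_{l-1}\le\frac12$. The norm at $(x^{(l-1)},\lambda_l)$ is then at most $O(\tau^{1-l})$ times the initial norm.

Scale $(x^{(l)}-\hat x^{(l)},\,s^{(l)}-\hat s^{(l)})$ at $(x^{(l-1)},\lambda_l)$, and call the result $(d,r)$. It is within $O(\bar\eta\tau^{1-l})$ of $L$. Write $x_j^{(l-1)}=(1+\xi_j)\hat x_j^{(l-1)}$ and $q_j=\hat x_j^{(l)}/\hat x_j^{(l-1)}$. By (9),

$$d_j+r_j=1-\frac{q_j}{1+\xi_j}-(1-q_j)(1+\xi_j),$$

which is at most $2|\xi_j|$ in absolute value. Lemma 2 gives $\|d\|\le2E_{l-1}+O(\bar\eta\tau^{1-l})$. Therefore

$$E_l=O\big(E_{l-1}+\bar\eta\tau^{1-l}\big)\big/\min_jq_j.$$

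Successively, $E_1=O(\bar\eta/\tau)$, $E_2=O(\bar\eta/\tau^2)$ and $E_3=O(\bar\eta/\tau^2)$. All three are $O(\eta\tau^3)$, so the induction is valid for small $\eta$. This proves the last assertion of the theorem. It also proves (6) on $M$, where the ideal values $1-q_j$ are at least $0.33$.

*The variables in $B$.* For $l\le2$, the pairs $(x^{(l)},s^{(l)})$ have initial norm $O(\sqrt n)$. By (S1), (S2) and Lemma 3, $\|u_B^{(l)}\|=O(\sqrt n\delta/\tau)$ for $l=1,2$.

At $(x^{(2)},\lambda_3)$, the pattern is an $O(\tau\delta)$-splitting by hypothesis 2. Both $(x^{(2)},s^{(2)})$ and $(x^{(3)},s^{(3)})$ have norm $O(\sqrt n)$ there. For the first pair this follows from (3), since $\lambda_2/\lambda_3=O(1/\tau)$ and $u_j^{(2)}(1-u_j^{(2)})=O(\tau)$ for all $j$. Hence $\|u_B^{(3)}\|=O(\sqrt n\tau\delta)$. For large $C_0$ we obtain (6) on $B$, and $\|u_B^{(3)}\|\le\eta\tau^6$.

*The final test.* With $u=u^{(3)}$, (3) gives

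$$x_j's_j'/\mu^+=4u_j(1-u_j)=1-(2u_j-1)^2.$$

Since $\|2u_M-e_M\|=O(\eta\tau^3)$,

$$\|X's'/\mu^+-e_M\|\le O(\eta^2\tau^6)+5\eta\tau^6.$$

For small $\eta$ this is at most $32\eta\tau^6=\eta\tau_{i+1}^5$. ∎

From now on we consider the first $K$ iterations, and assume that the method has not stopped. Let $k$ be the number of normal steps among them and $t$ the final clock. Put

$$W=U+K+2,\qquad T=C_1\log(\kappa W),\qquad\Lambda=\log(t/t_1).$$

The relation $\sim$ now refers to $W$. We take the absolute constant $C_1$ large enough that $\Theta e^{-T/4}$ is smaller than each of the finitely many fixed negative powers of $W$ required below.

A state *lies in* a stretch if the reciprocal of its clock does. It is *deep* if $\Delta\ge T$ at that reciprocal. The deep states of a stretch are consecutive. For a trial from a deep state, Proposition 8 shows that $\mu$ is in the same stretch, with $\Delta(\mu)\ge0.9T$.

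Let $\omega$ be the pattern of this stretch. We call such a trial *correct* if $M=J\cup N$ and, in case $\beta=\frac12$, also $\hat\omega=\omega$. By Steps 3–5, a correct trial satisfies hypothesis 1 of Theorem 9.

Write $\ell_i=\log(1/\tau_i)$. Then $1.1\ell_i\le\ell_{i+1}\le1.2\ell_i$, and an accepted cycle lowers $\log\mu$ by between $\ell_i$ and $3\ell_i$.

**Lemma 10** *A correct trial is accepted if $\tau_i^2\mu$ is in the same stretch as $\mu$ and*

$$\Delta(\mu)\ge T/2+10\ell_i,\qquad\Delta(\tau_i^2\mu)\ge T/2+12\ell_i.\tag{10}$$

*These conditions hold if $\ell_i\le\Delta(\mu)/40$, and in particular if $i=0$. So a run that makes a correct trial cannot end at a deep state of that stretch.*

**Proof:** Let $\tau=\tau_i$. By Proposition 8 and Theorem 6, $x\sim x(\mu)$ and $x_B+\tau x_J+\tau^2x_N\sim x(\tau^2\mu)$. By (10), the splitting parameters at the two points of Theorem 9 are at most $W^{O(1)}\Theta e^{-T/4}\tau^5$ and $W^{O(1)}\Theta e^{-T/4}\tau^6$. So that theorem applies.

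If $\ell_i\le\Delta(\mu)/40$, then $\Delta(\mu)\ge T/2+14\ell_i$, which implies the conditions. Finally, a run ends only through a rejection with $i=0$. ∎

**Lemma 11** *If $M\ne J\cup N$ for a run and a stretch, then only $O(\log W)$ accepted cycles of the run start in the stretch.*

**Proof:** Suppose $q$ cycles separate the first and the last of these starting states. Between them $\mu$ falls by a factor $F\ge2^q$. By Proposition 8 and Theorem 6, $x_j$ falls by a factor $\sim F^{\omega_j}$.

If some $j\in M$ has $\omega_j=0$, then (6) forces $x_j$ to fall by at least $(4/3)^{3q}$. If some $j\notin M$ has $\omega_j>0$, then (8) allows it to fall by at most a factor 2. In both cases $q=O(\log W)$. ∎

**Proposition 12** *Both of the following bounds hold:*

$$K=O(k\log W+\Lambda),\qquad K=O\big(k\log W+n^2T+n^2\log(2+\Lambda)\big).$$

**Proof:** A run has at most one more rejection than acceptances, so it suffices to count accepted cycles. After $O(\log W)$ of them in a run, $1/\mu$ exceeds the clock at the start of the run. Each further accepted cycle then at least doubles the clock. This gives the first bound.

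The logarithms of the clocks of states that are not deep lie in $O(n^2)$ intervals of length $2T$. So $O(k\log W+n^2T)$ accepted cycles start at such states.

As the clock is monotone, there are at most $k+O(n^2)$ pairs of a run and a stretch that it visits. By Lemma 11, there are $O((k+n^2)\log W)$ accepted trials that start deep and are not correct. This includes the first trial of each run.

It remains to count the correct trials of one stretch. By Lemma 10 they are consecutive trials of one run. Call a trial *long* if $\ell_i\ge\Delta(\mu)/100$, and *short* otherwise. Short trials are accepted.

A long trial is never followed by a short one. After a rejection, $\ell_{i-1}\ge\ell_i/1.2>\Delta(\mu)/48$. After a long acceptance, $\Delta(\mu^+)\le103\ell_i\le100\ell_{i+1}$.

The values of $\log(1/\mu)$ lie in an interval of length $\Lambda'=\Lambda+O(\log W)$. During the initial short trials $\ell_i$ grows geometrically, so there are $O(\log(2+\Lambda'))$ of them.

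Let $y_1<\dots<y_q$ be the values of $\log(1/\mu)$ at which long accepted trials start. No critical value lies between them, so

$$y_{a+1}-y_a\ge\max\big\{1,\ \tfrac1{100}\min(y_a-y_1,\ y_q-y_a)\big\}.$$

Hence $q=O(\log(2+\Lambda'))$. Summing over the stretches gives the second bound. ∎

## 8 On Normal Steps

Let $k_0=C_2\sqrt U$, where $C_2$ is a large absolute constant. Normal step $a$ is *regular* if

- $a\ge k_0$,
- its resulting state is deep, and
- some earlier normal step $l$ gave a deep state of the same stretch, with $\log(t_a/t_l)\ge\log^2W$.

The regular steps of a stretch have consecutive indices.

**Lemma 13** *After a regular step, Step 2 finds the pattern $\omega$ of the stretch, and $\omega\ne0$.*

**Proof:** The index chosen in Step 2 is at least $l$, so its state lies in the same stretch. By Proposition 8 and Theorem 6, the quotient in Step 2 differs from $\omega_j$ by $O(\log W_a)/\log^2(a+2)$. Since $W_a\le(a+2)^2$, this is less than $\frac14$ when $C_2$ is large. Hence $\hat\omega=\omega$.

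Suppose $\omega=0$. Let the step have multiplier $\lambda$ and start at the state $(x,s)$, with clock $t'$. This state is deep in the same stretch. Put $\nu_0=\max(\lambda,1/t')$, so that $\nu_0\sim1/t'$.

For $\nu\in[\lambda,\nu_0]$ we have $\Delta(\nu)\ge0.9T$ and $x\sim x(\nu)$. Thus $\omega$ is a $W^{O(1)}\delta(\nu)$-splitting at $(x,\nu)$. Let $u(\nu)$ belong to the step from $x$ with multiplier $\nu$. By Lemma 3, $\|u(\nu)\|\le\rho_a$.

The pair $(x,s)$ has norm at most $W^{O(1)}$ at $(x,\nu_0)$. So (S1), (S2) and Lemma 3 give $\|u(\nu_0)\|\le W^{O(1)}\delta(\nu_0)$. Also, (S2) and Lemmas 2 and 3 give

$$\|du/d\log\nu\|=\|Pu\|\le W^{O(1)}\delta(\nu).$$

Integration yields $\rho_a=\|u(\lambda)\|\le W^{O(1)}\Theta e^{-0.45T}$. This contradicts the choice of $C_1$. ∎

**Lemma 14** *The radii of the regular steps of one stretch have sum $O(n^{3/2}\log W)$. Only the last of these steps can start a run.*

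**Proof:** Let the indices be $k_1,\dots,k_2$. A run started by one of them is correct, by Lemma 13. By Lemma 10 it does not end at a deep state of the stretch. So the test in Step 3 fails for $k_1\le a<k_2$.

Define
$$\Psi(x)=\|\omega\|^2\log\gamma(x)-\sum_j\omega_j\log x_j.$$
For $k_1\le a<k_2$ we have $\gamma(x^a)>0$, since the next step lowers $f$.

Consider step $a$ with $k_1<a<k_2$, and write $\rho=\rho_a$. By (S3) at $(x^a,\lambda)$ and (3),

$$\gamma(x^a)\le\lambda(\omega^Tu+\rho^2)\le\lambda\rho(\|\omega\|+\rho).$$

Since $\gamma(x^{a-1})\ge\gamma(x^a)+\lambda\rho^2$,

$$\log\frac{\gamma(x^{a-1})}{\gamma(x^a)}\ge\frac\rho{\|\omega\|+2\rho}\ge\frac\rho{\|\omega\|}-\frac{2\rho^2}{\|\omega\|^2}.$$

Put $\phi=\big\|u/\rho-\omega/\|\omega\|\big\|$. Using $-\log(1-u_j)\le u_j+u_j^2$, we get

$$\Psi(x^a)-\Psi(x^{a-1})\le-\|\omega\|\rho+\omega^Tu+3\rho^2=-\tfrac12\|\omega\|\rho\phi^2+3\rho^2.$$

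Let $\eta_0=\eta\tau_0^5$. By (3), failure of the test implies $\eta_0\le\|\omega\|(\phi+\rho)$. Hence $\phi^2\ge\eta_0^2/(2\|\omega\|^2)-\rho^2$, and

$$\Psi(x^a)-\Psi(x^{a-1})\le-\frac{\eta_0^2\rho}{4\sqrt n}+4\sqrt n\rho^2.\tag{11}$$

On the other hand, Proposition 8, Theorem 6 and (3) give

$$\gamma(x^{k_1})\le\frac{W^{O(1)}}{t_{k_1}},\qquad\gamma(x^{k_2-1})\ge\frac{\rho_{k_2}^2}{t_{k_2}},\qquad x_j^{k_2-1}\sim x_j^{k_2}\sim x_j^{k_1}\Big(\frac{t_{k_1}}{t_{k_2}}\Big)^{\omega_j}.$$

When these are substituted in $\Psi$, the terms in $\log(t_{k_2}/t_{k_1})$ cancel. So $\Psi(x^{k_1})-\Psi(x^{k_2-1})\le O(n\log W)$. Summing (11) proves the lemma. ∎

Define

$$Z=n^7+n^5\log^2\kappa+D^2/n.$$

**Proposition 15** *The number of normal steps satisfies*

$$k=O\big((D^2/n+n(1+\Lambda)^2)\log^2W\big)\qquad\text{and}\qquad k=O(Z\log^6W).$$

**Proof:** Let $t'_l$ be the clock before move $l$, and let $\gamma_0=\gamma(x^0)$. Summation by parts and Proposition 7 give

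$$\sum_lt'_l(\gamma_{l-1}-\gamma_l)\le\sum_lh_l\gamma_l\le2D+n+2\sqrt nH_k+4\sum|M|.$$

For normal step $a$, let $\chi_a$ be its multiplier times the preceding clock. By (3), its term on the left is at least $\rho_a^2\chi_a$.

Now consider a move that is a run, started after step $a$ with parameter $\mu$. By (3) and (6), its term is at least $t_a\mu|M|/16$. If $t_a\mu\ge64$, this cancels its term $4|M|$ on the right. Otherwise its first cycle at least doubles the clock. Let $\bar r$ be the number of runs that at least double the clock. Then

$$\sum_a\rho_a^2\chi_a\le2D+n+2\sqrt nH_k+4n\bar r.\tag{12}$$

Let $\mathcal K$ be a set of normal steps whose values $\log t_a$ lie in a finite union of intervals. Let $Y$ be the number of these intervals plus their total length. Step $a>1$ multiplies the clock by $1+1/\chi_a$. Hence
$$\sum_{a\in\mathcal K}\min(1,1/\chi_a)=O(Y),$$
where the term for $a=1$ is read as 1. Likewise, $O(Y)$ doubling runs start from $\mathcal K$.

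By the arithmetic–geometric mean inequality and $\rho_a\le1$,
$$\rho_a\le\frac{\rho_a^2\chi_a}{4\sqrt n}+\sqrt n\min(1,1/\chi_a).$$
Sum this over $\mathcal K$ and use (12). After moving $H_k/2$ to the left side, we obtain

$$H_k=O\Big(D/\sqrt n+\sqrt n\,(1+\bar r+Y)+\sum_{a\notin\mathcal K}\rho_a\Big).\tag{13}$$

First let $\mathcal K$ contain all normal steps, with $Y=1+\Lambda$. Then $H_k=O(D/\sqrt n+\sqrt n(1+\Lambda))$.

Next let $\mathcal K$ contain the steps $a\ge k_0$ that are not regular. We may take $Y=O(n^2(T+\log^2W))$. By Lemma 14, $\bar r=O(Y+k_0)$, and the radii outside $\mathcal K$ have sum $O(k_0+n^{7/2}\log W)$. Also $\sqrt nk_0=O(n^{3/2}+D/\sqrt n)$. So (13) gives $H_k=O(\sqrt Z\log^2W)$.

Finally, $H_k\ge k\rho_k$ implies $k\le16H_k^2\log^2W$. Both bounds follow. ∎

## 9 Iteration Bound for the Accelerated Method

We can now prove the main result.

**Theorem 16** *Let Assumptions 1–3 hold, and let $0<\epsilon\le1/16$. In exact arithmetic, the method of Section 5 stops at an optimal solution, or reaches a point with $\gamma(x)\le\epsilon\gamma(x^0)$, within*

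$$\tilde O\big(n^7+n^5\log^2\kappa+D^2/n\big)+O\big(n^2\log\log(1/\epsilon)\big)$$

*iterations. It also does so within $\tilde O(n\log^2(1/\epsilon)+D^2/n)$ iterations. Rejected trials are included in both counts.*

**Proof:** Suppose that neither event has occurred after $K$ iterations. By (3), $t_1\ge\rho_1^2/\gamma(x^0)$. By Proposition 8, $t\le W^{O(1)}/(\epsilon\gamma(x^0))$. Thus $\Lambda\le\log(1/\epsilon)+O(\log W)$.

The second bounds of Propositions 12 and 15 give

$$K=O\big(Z\log^7W+n^2\log(2+\Lambda)\big).\tag{14}$$

So either $K=O(n^2\log\log(1/\epsilon))$ or $K=O(Z\log^7(U+K+2))$. Since $U\le2Z$, the latter implies $K=\tilde O(Z)$.

Let $Z'=n\log^2(1/\epsilon)+D^2/n$. The first bounds of the two propositions give $K=O(Z'\log^5W)$. Since $U\le2Z'$, we get $K=\tilde O(Z')$. ∎

## 10 Rate of Convergence of the Accelerated Method

The same estimates also describe the end of the sequence.

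**Theorem 17** *Let Assumptions 1–3 hold, and suppose the method does not stop. Then, from some point on, every iteration is an accepted cycle. If $\gamma^{(m)}$ is the gap after the $m$th accepted cycle, then*

$$\log\gamma^{(m+1)}/\log\gamma^{(m)}\longrightarrow6/5.$$

*In particular, $\gamma^{(m+4)}\le(\gamma^{(m)})^2$ for large $m$. Along the states, $x$ converges to a relative interior point of the optimal set, and $s$ converges to the analytic center of the set of optimal dual slacks.*

**Proof:** Inequality (14) does not involve $\epsilon$. It shows that $\Lambda$ grows exponentially in $K$, while $T$ grows logarithmically. So, for large $K$, iteration $K$ starts at a deep state of the last stretch, the one extending to $\mu=0$.

Suppose none of these iterations were a correct trial. Then Lemma 11 and Proposition 15 would bound $K$ by a constant plus $O(Z\log^7W)$, which is impossible for large $K$. So a correct trial occurs, and by Lemma 10 its run never ends.

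In the last stretch, $\Delta(\tau_i^2\mu)=\Delta(\mu)+2\ell_i$. Condition (10) therefore reads
$$\Phi:=\Delta(\mu)-10\ell_i\ge T/2.$$
An acceptance raises $\Phi$ by at least $10\log2-\log\frac32$. A rejection raises it by at least $\ell_{i-1}\ge10\log2$. So $\Phi$ grows at least linearly in $K$, and eventually every trial is accepted through Theorem 9.

By (S3), $\gamma(x)/\mu\to\sum_j\omega_j>0$. Each cycle thus raises $\log(1/\gamma)$ by $2\ell_i$ plus a bounded amount. The formula for $\tau_i$ gives the limit $6/5$, and $(6/5)^4>2$.

By Theorem 9, each $x_j/\mu^{\omega_j}$ has a positive limit. So $x$ converges to an optimal point $\bar x$ with support $B$. Proposition 7, applied to any optimal point, shows that this point vanishes outside $B$. The optimal set is the intersection of an affine space with the orthant, so $\bar x$ lies in its relative interior.

Since $Xs/\mu\to e_M$, the vector $s$ converges to an optimal slack $\bar s$ with support $N$, and $x_j/\mu\to1/\bar s_j$ on $N$. Let $s'$ be any optimal slack. Then $(0,s'-\bar s)\in L$, so
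$$x^T(s'-\bar s)=\bar x^T(s'-\bar s)=0.$$
Divide by $\mu$ and pass to the limit. This shows that $s'$ vanishes outside $N$ and that $\sum_{j\in N}s_j'/\bar s_j=|N|$. By the arithmetic–geometric mean inequality, $\bar s$ maximizes $\prod_{j\in N}s'_j$. ∎

## 11 Relative Efficiency of the Method

Saigal [13] compares step size rules by Ostrowski's index, the logarithm of the order divided by the number of steps. The table adds the present rule.

| Rule | Problems | Order | Steps | Index | Iteration bound proved |
|---|---|---|---|---|---|
| Tsuchiya and Monteiro [15] | linear | 1.3 | 2 | 0.131 | none |
| Saigal [13] | linear | 2 | 3 | 0.231 | none |
| Section 5 | convex quadratic | 1.2 | 3 | 0.061 | Theorem 16 |

On linear programs the earlier rules have the better asymptotic index. The present rule covers quadratic objectives without strict complementarity, and its bound accounts for every iteration from the start.

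The result has three limitations. It counts exactly solved subproblems rather than bit operations. Its constants and powers of $n$ are large, and we make no claim about practical speed. It is polynomial in $D$ rather than in $\log D$, so it does not give a polynomial bound from an arbitrary interior point.
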